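\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\Edge}{\mathcal{E}}
\newcommand{\Matching}{\mathcal{M}}

\begin{document}

\title{Delay-Based Back-Pressure Scheduling Can Be Unstable at Arbitrarily Low Loads under Leaky-Bucket Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-based schedulers weight links by packet ages instead of queue lengths. They are designed to prevent starvation, and for stationary traffic they achieve the same throughput as queue-length-based back-pressure. We show that this equivalence fails for leaky-bucket traffic, whose rates may vary over time but stay, up to a bounded burst, within a fraction $\rho$ of capacity. We consider fixed routes, unit link rates and a fixed conflict graph, where queue-length-based back-pressure is stable for every $\rho<1$. The Delay-based Back-Pressure (D-BP) algorithm of Ji, Joo and Shroff can be unstable at load $O(\log H/H)$ with a single flow on an $H$-hop line under 1-hop interference. Over all networks that allow at most $k$ simultaneous transmissions, its worst-case load threshold is exactly $1/k$, which any non-idling scheduler guarantees. For single-hop traffic, D-BP is the classical oldest-cell-first MaxWeight rule. Its worst-case threshold then lies between $1/h_k$ and $1/(h_k-1/2)$, where $h_k$ is the $k$-th harmonic number, and it can be unstable below full load in a $4\times4$ switch. In contrast, for single-hop traffic the threshold of greedy oldest-first scheduling equals the local pooling factor of the network. Hence there is a tree on which the greedy rule is stable at every load below one, while the rule that it approximates is not.
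\end{abstract}

\section{Introduction}

A link scheduler for a multihop wireless network should keep the queues bounded whenever the offered traffic can be carried. The Queue-length-based Back-Pressure (Q-BP) algorithm of \cite{tassiulas92} does so without knowing the traffic. However, it neglects short queues, and the final packets of a flow may wait indefinitely. This is called the \emph{last packet problem}.

The usual remedy is to use Head-of-Line (HOL) delays as weights. For single-hop traffic, delay-based MaxWeight scheduling is throughput-optimal in switches \cite{mekkittikul96} and over fading channels \cite{andrews04}. It remains so in a model with finite flows \cite{sadiq09} in which queue-length weights fail \cite{van09}. Ji, Joo and Shroff \cite{ji13} extended the approach to multihop flows with fixed routes. They proved that their Delay-based Back-Pressure (D-BP) algorithm is throughput-optimal for stationary ergodic arrivals. They also proposed Delay-based Greedy Maximal Scheduling (D-GMS) as an approximation, and asked for its performance limits.

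These results suggest that delay weights cure starvation at no cost in throughput. The proofs in \cite{andrews04,ji13} use a linear relation in the fluid limits: a queue length equals a constant arrival rate times a delay. However, last packets arise when flows pause or stop, and then the rate need not be constant on the time scale of the delays. Q-BP is unaffected by such changes. In the adversarial framework of \cite{borodin01}, queue-length-based rules are stable for time-varying traffic that stays inside the capacity region \cite{aiello00,lim12}. \emph{We ask how much load the delay-based rules can carry under the same conditions, and find that it can be an arbitrarily small fraction of capacity.}

Earlier adversarial results favor scheduling by age. Longest-in-System is stable at every load below one in wired networks \cite{andrews01}, and it has been combined with fixed transmission schedules in radio networks \cite{cholvi19}. Greedy oldest-cell-first matching gives bounded delay for leaky-bucket traffic in a switch with speedup above two \cite{charny98}. Instability is known for FIFO, at arbitrarily low rates \cite{bhattacharjee05}, and for queue-length MaxWeight without back-pressure in multihop networks \cite{bramson19}. We are not aware of an earlier instability result in our model for D-BP or for single-hop delay-based MaxWeight.

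Our contributions, all for fixed routes, unit link rates and leaky-bucket traffic, are the following. Here $k$ is the largest number of links that can be active together.
\begin{itemize}
\item We show that one on-off flow can destabilize D-BP on an $H$-hop line under 1-hop interference at load $O(\log H/H)$. This is optimal up to the logarithm. The cause is the mechanism by which D-BP pushes last packets forward. Over general conflict graphs, the worst-case threshold is exactly $1/k$. Both results also hold for D-GMS, provided that it skips negative weights.
\item For single-hop traffic and any positive power of the HOL delay as weight, we determine the reciprocal of the worst-case threshold within an additive $1/2$. It is $\ln k+O(1)$. For linear weights, we also prove instability on an eight-node tree, and hence in a $4\times4$ switch.
\item For single-hop traffic, we show that the threshold of D-GMS is exactly the local pooling factor of \cite{dimakis06,joo09}. Thus D-GMS can outperform D-BP.
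\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:qbp} recalls the stability of Q-BP. Sections~\ref{sec:dbp} and~\ref{sec:single} treat multihop and single-hop traffic. Section~\ref{sec:greedy} analyzes the greedy algorithm, and Section~\ref{sec:stationary} draws a consequence for stationary traffic. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

A network has a finite set $\Edge$ of links, a symmetric conflict relation on $\Edge$, and finitely many flows with fixed loop-free routes. A \emph{schedule} is a set of pairwise non-conflicting links. Under \emph{1-hop interference}, two links conflict when they share a node. We identify schedules with their indicator vectors, write $\Lambda$ for their convex hull, and write $k$ for the largest size of a schedule. The network is \emph{single-hop} if each link carries one flow and each flow has one hop.

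Time is slotted, and the network starts empty. Each flow has a FIFO queue at each hop, and an active link sends one packet per slot. A packet that arrives in slot $\tau\ge0$ has \emph{timestamp} $\tau$. It is present from slot $\tau+1$ on, and its \emph{age} in slot $t$ is $t-\tau$. A forwarded packet is available at its next hop in the next slot. All state variables are taken at the beginning of a slot.

For an interval $I$ of slots, let $A_e(I)$ count the packets with timestamp in $I$ whose route contains link $e$. The traffic is \emph{$(\rho,b)$-admissible} if
\begin{equation}\label{eq:adm}
A(I)\in(\rho|I|+b)\,\Lambda\quad\text{for every interval } I .
\end{equation}
This is the leaky-bucket constraint with \emph{load} $\rho$ and \emph{burst} $b$. The \emph{threshold} of a policy on a network is the supremum of the loads $\rho\le1$ such that the backlog is bounded for every $b$, every $(\rho,b)$-admissible traffic, and every way of breaking ties. None of our negative results depends on a particular tie-breaking rule.

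\section{Queue-length-based Back-Pressure Algorithm}\label{sec:qbp}

Let $Q_{s,j}$ be the length of the $j$-th queue of flow $s$, with $Q_{s,j}=0$ beyond the last hop. Q-BP gives the pair $(s,j)$ the weight $Q_{s,j}-Q_{s,j+1}$. It selects a schedule, and one flow on each scheduled link, of maximum total weight. The following fact is known \cite{aiello00,lim12}. We include the short proof for our model.

\begin{proposition}\label{pro:qbp}
If $\rho<1$, then the backlog under Q-BP is bounded by a constant that depends only on the network, $\rho$ and $b$.
\end{proposition}

\begin{IEEEproof}
Fix $F$ with $\rho F+b\le(1+\rho)F/2$. Consider a frame of $F$ slots that starts with queue lengths $Q$ and maximum weight $M(Q)$, and in which flow $s$ injects $a_s$ packets. Over the frame, $\frac12\sum Q_{s,j}^2$ increases by at most $\sum_sQ_{s,1}a_s-FM(Q)+O(1)$. By (\ref{eq:adm}),
\[
\textstyle\sum_sQ_{s,1}a_s=\sum_{s,j}(Q_{s,j}-Q_{s,j+1})a_s\le(\rho F+b)M(Q).
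\]
Since $M(Q)\ge\max Q_{s,j}/|\Edge|$, the change is negative whenever $Q$ is large.
\end{IEEEproof}

\section{Delay-based Back-Pressure Algorithm}\label{sec:dbp}

\subsection{Algorithm Description}

We recall the definitions of \cite{ji13}. Let $W_{s,j}$ be the age of the HOL packet in the $j$-th queue of flow $s$. Put $W_{s,0}=0$, and put $W_{s,j}=W_{s,j-1}$ if the queue is empty. Define
\[
\hat W_{s,j}\triangleq W_{s,j}-W_{s,j-1},\qquad
\Delta\hat W_{s,j}\triangleq\hat W_{s,j}-\hat W_{s,j+1},
\]
with $\hat W_{s,j}=0$ beyond the last hop.

\noindent{\bf D-BP algorithm:} Select a schedule, and one flow on each scheduled link, that maximize the sum of the weights $\Delta\hat W_{s,j}$.

\noindent{\bf D-GMS algorithm:} Scan the pairs $(s,j)$ in decreasing order of $\Delta\hat W_{s,j}$. Select a pair if its link is neither selected nor in conflict with a selected link.

We let D-GMS skip pairs of negative weight, as is usual for back-pressure. The pseudocode in \cite{ji13} does not state this convention, and we need it only in Proposition~\ref{pro:line}.

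Define the \emph{gap} of a packet as the timestamp of the next packet of its flow minus its own timestamp. If that next packet is not yet present, define the gap as the age of the packet. Since packets stay in order, the gaps telescope:
\begin{equation}\label{eq:gap}
\hat W_{s,j}=\text{the sum of the gaps of the packets in queue }(s,j).
\end{equation}

\begin{lemma}\label{lem:trivial}
D-BP and D-GMS are non-idling, i.e., they send at least one packet whenever the network is nonempty. Every non-idling policy has threshold at least $1/k$.
\end{lemma}

\begin{IEEEproof}
The weights of a flow, summed from its first nonempty queue onward, equal the age of a packet. So some weight is positive, and by (\ref{eq:gap}) only a nonempty queue can have positive weight. This proves the first claim. By (\ref{eq:adm}), the packets that arrive in $L$ slots need at most $k(\rho L+b)$ transmissions. Hence busy periods are bounded if $\rho<1/k$.
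\end{IEEEproof}

\subsection{Instability on a Line}

Consider one flow on a line with links $1,\dots,H$ under 1-hop interference. Its capacity is $1/2$ packet per slot, so a rate of $1/g$ is a load of $2/g$.

\begin{proposition}\label{pro:line}
Let $g\ge1$ and $H\ge2$ be integers with $H\ge70\,g\log_2H$. There is an arrival sequence, consisting of one initial batch of at most $H^2$ packets and then single packets at least $g$ slots apart, for which
\[
\limsup_{t\to\infty}\ (\text{backlog in slot }t)/t>0
\]
under both D-BP and D-GMS. Consequently, their thresholds on the line are at least $1/\lceil H/2\rceil$ and at most $O(\log H/H)$.
\end{proposition}

We first describe the idea. When the flow pauses, the gap of its last packet grows, and the link in front of that packet outweighs the next link. The last packet therefore sweeps the packets ahead of it into one queue. From then on, the whole group crosses one link before any of it crosses the next. A group of $m$ packets thus needs about $Hm$ slots to traverse the line, and later packets cannot pass it. This leaves enough time to inject a larger group at a very low rate, and to repeat.

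We now define the traffic. Let $D\triangleq\lfloor H/16\rfloor$. The hypothesis forces $H>512$, and so
\begin{equation}\label{eq:D}
16D\le H\le17D,\qquad D\ge4g\log_2H\ge36g .
\end{equation}
For $n\ge0$, put
\[
\mu_n\triangleq2^{n+1}H,\quad m_n\triangleq D\mu_n,\quad B_n\triangleq2H\mu_n,\quad
G_n\triangleq4Dm_n,\quad T_n\triangleq(2g+D)m_n .
\]
The packets are divided into \emph{sessions}, and $l_n$ denotes the last timestamp of session $n$. Session $0$ consists of $m_0$ packets with timestamp $0$. Session $n\ge1$ consists of $B_n$ packets spaced $g$ slots apart, starting in slot $l_{n-1}+G_{n-1}$. We write $g_0=0$ and $g_n=g$ for $n\ge1$ for the spacing within session $n$.

Let $x_i\triangleq\hat W_i$ and $y_i\triangleq x_i-x_{i+1}$, with $y_0\triangleq0$. We use only two properties of the scheduler:
\begin{itemize}
\item[(P1)] Link $i$ is not served if $y_i<0$.
\item[(P2)] Link $i$ is served if $y_{i-1}\le0$ and $y_i>\max(y_{i+1},0)$.
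\end{itemize}
Property (P1) is clear. Property (P2) holds for D-BP because otherwise replacing links $i\pm1$ by link $i$ would increase the weight. It holds for D-GMS because link $i$ is scanned before its neighbors.

Fix a session $n$, and call its last packet the \emph{tail}. In slot $l_n+p$, where $p\ge1$, let $j$ be the queue that holds the tail. Let $q_i$ be the number of packets of session $n$ in queue $i$, and put
\[
c\triangleq q_j+q_{j+1}.
\]

\begin{lemma}\label{lem:local}
The following hold in slot $l_n+p$, if $1\le p\le2G_n$ and $j<H$.
\begin{itemize}
\item[(a)] If queue $j+1$ holds no packet of an earlier session and $2g_nq_{j+1}<\min(p,G_n)$, then link $j$ is served.
\item[(b)] Let $0<a\le m_n$ and $p\ge2g_na$. If $c<a$, then $c$ does not decrease in this slot. If $c\ge a$, then $c\ge a$ after this slot.
\item[(c)] If the tail hops in this slot, then its new queue holds exactly $c$ packets of the session, with $c$ taken before the hop. Hence its next hop is at least $c$ slots later.
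\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The tail has gap $\min(p,G_n)$, so $x_j\ge\min(p,G_n)$. The gaps of all later packets sum to at most $(p-G_n)^+\le\min(p,G_n)$. Hence $y_{j-1}\le0$. Also $x_{j+1}=g_nq_{j+1}$, and thus $y_j>g_nq_{j+1}\ge\max(y_{j+1},0)$. Now apply (P2).

(c) When the tail hops, we have $q_j=1$ and link $j+1$ is idle.

(b) By (c), $c$ can decrease only when a packet of the session crosses link $j+1$. Then link $j$ is idle, and by FIFO queue $j+1$ holds no earlier packet. So (a) gives $2g_nq_{j+1}\ge\min(p,G_n)$. This is impossible for $n=0$. For $n\ge1$ it gives $q_{j+1}\ge a$, because $G_n\ge2gm_n$. Since $q_j\ge1$, we have $c\ge a+1$ before the slot and $c\ge a$ after it.
\end{IEEEproof}

The next lemma shows that a session that is kept from leaving forms a large group in the first part of the line.

\begin{lemma}\label{lem:form}
Let $n\ge1$, and suppose that no packet of session $n$ is delivered before slot $l_n+T_n$. Then there is a $p\in[2gm_n,T_n]$ at which $c\ge m_n$ and the tail has made at most $3D$ hops.
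\end{lemma}

\begin{IEEEproof}
We drop the index $n$. The estimates below apply as long as $j<H$, and they show that this remains true.

First, we claim that
\begin{equation}\label{eq:profile}
q_{i+1}\le q_i+2\quad\text{for } j<i<H .
\end{equation}
The difference $q_{i+1}-q_i$ starts at zero. It increases only when a packet of the session crosses link $i$, and then by at most two. Consider such a slot before the tail reaches queue $i$. Queue $i$ then holds only packets of the session, each with gap at most $g$. Each packet of the session in queue $i+1$ has gap exactly $g$. By (P1), $gq_i\ge x_i\ge x_{i+1}\ge gq_{i+1}$, and (\ref{eq:profile}) follows.

Let $p\le T$. If $q_j\le m$, then (\ref{eq:profile}) gives $B-m\le Hq_{j+1}+H^2$. Since $\mu\ge2H$, we obtain
\[
q_{j+1}\ge2\mu-\mu/16-H\ge\mu .
\]
Hence $c\ge\mu$ for all $p\le T$. Moreover, by Lemma~\ref{lem:local}(c), each hop made at a time $p<T$ with $c\le m$ increases $c$ by at least $\mu$.

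Next, we count the hops with $p<2gm$. Let $R\triangleq\lceil\log_2D\rceil$ and $a_r\triangleq2^{-r}m$, so that $a_R\le\mu$. Hops with $p<2ga_R$ are at least $\mu$ slots apart, so there are at most $2g$ of them. Now consider the range $2ga_r\le p<4ga_r$, where $1\le r\le R$, and apply Lemma~\ref{lem:local}(b) with $a=a_r$. At most $a_r/\mu$ hops in this range are made with $c<a_r$. Once $c\ge a_r$, hops are at least $a_r$ slots apart, so at most $2g$ more are made. By (\ref{eq:D}), the total is at most
\[
\textstyle\sum_{r=1}^Ra_r/\mu+2g(R+1)\le D+2g\log_2H\le2D .
\]

Finally, let $p\ge2gm$ and $c<m$. Queues $j$ and $j+1$ hold no earlier packet, since otherwise FIFO would give $c=B>m$. By Lemma~\ref{lem:local}(a), link $j$ is served. So, as long as $c<m$, the value of $c$ does not decrease and the tail hops at least once in every $m$ slots. After at most $m/\mu=D$ further hops, and by time $p=2gm+Dm=T$, we have $c\ge m$.
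\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:line}]
We show by induction that the tail of session $n$ is still in the network in slot $l_n+2G_n$.

Suppose that at some $p\in[2g_nm_n,T_n]$ we have $c\ge m_n$ and the tail has made at most $3D$ hops. For $n=0$, this holds at $p=1$. By Lemma~\ref{lem:local}(b) and (c), the later hops are at least $m_n$ slots apart until $p=2G_n=8Dm_n$. Hence $j\le11D+1<H$ up to that time, which is the claim for session $n$.

By FIFO, no packet of session $n+1$ is then delivered before slot $l_n+2G_n$. From (\ref{eq:D}),
\[
l_{n+1}+T_{n+1}\le l_n+G_n+gB_{n+1}+T_{n+1}\le l_n+G_n+(72g+2D)m_n\le l_n+2G_n .
\]
So Lemma~\ref{lem:form} applies to session $n+1$, which completes the induction.

Thus, for each $n\ge1$, the backlog is at least $B_n$ in each of the $T_n$ slots after $l_n$. We have $l_n\le2G_n$, and $B_n$, $T_n$ and $G_n$ are constant multiples of $2^n$. This proves the first assertion. The traffic is admissible with load $2/g$. The threshold bounds follow by taking $g=\lfloor H/(70\log_2H)\rfloor$ for large $H$, and from Lemma~\ref{lem:trivial}.
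\end{IEEEproof}

\subsection{The Exact Worst-Case Threshold}

On general conflict graphs, Lemma~\ref{lem:trivial} cannot be improved at all.

\begin{proposition}\label{pro:k}
For every $k\ge2$ and $\rho>1/k$, there are a network with largest schedule size $k$ and admissible traffic of load $\rho$ for which the backlog under D-BP and D-GMS grows linearly. Hence the infimum of their thresholds over such networks is exactly $1/k$.
\end{proposition}

The network has $k$ paths that can be used together only if their packets advance in step. The delay weights release one session at a time, so only one packet is sent per slot. The proof is in Appendix~\ref{app:k}.

\section{Single-hop Traffic}\label{sec:single}

In a single-hop network, let $W_e$ be the HOL age of link $e$, with $W_e=0$ if the link is empty. For $\alpha>0$, let D-MW$_\alpha$ be the policy that selects a schedule $S$ maximizing $\sum_{e\in S}W_e^\alpha$. These policies belong to the class studied in \cite{andrews04}. The case $\alpha=1$ is both D-BP and the oldest-cell-first rule of \cite{mekkittikul96}.

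\subsection{A Harmonic Threshold}

Let $h_k\triangleq1+\frac12+\dots+\frac1k$.

\begin{proposition}\label{pro:harm}
Let $\alpha>0$, and consider single-hop networks with largest schedule size $k$.
\begin{itemize}
\item[(a)] If $\rho<1/h_k$, then all delays under D-MW$_\alpha$ are bounded by a constant that depends only on $k$, $\alpha$, $\rho$ and $b$.
\item[(b)] If $k\ge3$ and $\rho>1/(h_k-\frac12)$, then there are such a network and admissible traffic of load $\rho$ for which the backlog under D-MW$_\alpha$ grows linearly.
\end{itemize}
Moreover, the worst threshold of D-BP over single-hop networks with at most $n$ links is $\Theta(1/\log n)$.
\end{proposition}

\begin{IEEEproof}[Proof of (a)]
We use a Lyapunov function that sums over packets. For constant rates, its fluid limit is the usual one. Let $M(t)$ be the maximum schedule weight and $W(t)$ the largest age in slot $t$. Summing over the ages $a$ of all packets present, define
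\[
\textstyle V(t)\triangleq\sum(a-1)^\alpha,\qquad Y(t)\triangleq\sum\delta(a),\qquad\text{where }\delta(a)\triangleq a^\alpha-(a-1)^\alpha .
\]
Then $V(t+1)-V(t)=Y(t)-M(t)$.

Fix $t$. For $1\le j\le k$, let $s_j$ be the largest $s$ such that some schedule has $j$ links with $W_e\ge s$, and let $s_{k+1}=0$. Then $s_1=W$ and $js_j^\alpha\le M$. No schedule contains more than $j$ links with $W_e>s_{j+1}$. So by (\ref{eq:adm}), for every integer interval $J\subseteq(s_{j+1},s_j]$, at most $j(\rho|J|+b)$ packets present have their age in $J$.

Since $\delta$ is monotone, its superlevel sets are intervals. Integrating over the levels, the packets with ages in $(s_{j+1},s_j]$ contribute at most $j\rho(s_j^\alpha-s_{j+1}^\alpha)+jb\max_{1\le a\le W}\delta(a)$ to $Y$. Summing over $j$, for $W\ge1$,
\[
\textstyle Y\le\rho\sum_{j=1}^ks_j^\alpha+k^2b\max(1,\alpha W^{\alpha-1})\le\rho h_kM+k^2b\max(1,\alpha W^{\alpha-1}).
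\]

Let $\epsilon\triangleq1-\rho h_k$. Since $M\ge W^\alpha$, there is an integer $W_0\ge1$, depending only on $k,\alpha,\rho,b$, such that $V$ drops by at least $\epsilon W_0^\alpha/2$ in every slot with $W\ge W_0$. Now $W$ grows by at most one per slot. So a run of such slots starts with $W=W_0$, when $V\le k(\rho W_0+b)W_0^\alpha$. The run therefore lasts at most $2k(\rho W_0+b)/\epsilon$ slots, and $W$ never exceeds $W_0$ plus this number.
\end{IEEEproof}

For (b), we arrange the links in an array. Packets arrive along rows, which are schedules. Column $j$ is cut into schedules of about $j$ links each, and these are served when their age is about $M/j$. A row with $j$ nonempty links is then always slightly lighter than a piece of some column. So rows are never served, and each arriving row costs about $\sum_j1/j$ slots. Appendix~\ref{app:harm} proves (b) and the last assertion.

\subsection{Instability on a Tree and in a Switch}

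\begin{proposition}\label{pro:tree}
There are a single-hop network on an eight-node tree with 1-hop interference and a load $\rho<1$ such that, for every tie-breaking rule, some admissible traffic of load $\rho$ makes the backlog under D-BP unbounded. The same holds for oldest-cell-first maximum weight matching in a $4\times4$ input-queued switch.
\end{proposition}

In the proof, two young packets repeatedly outweigh an old packet that conflicts with both. The old packets that accumulate in this way are then released, and they force a fully loaded node to idle. The details are in Appendix~\ref{app:tree}.

\section{Greedy Algorithms}\label{sec:greedy}

For nonempty $L\subseteq\Edge$, let $\Matching_L$ be the set of schedules that are maximal within $L$, and let $Co(\Matching_L)$ be its convex hull. The \emph{local pooling factor} \cite{joo09} can be written as
\[
\sigma^*\triangleq\min\{\theta\ge0: Co(\Matching_L)\cap\theta\Lambda\ne\emptyset\ \text{for some nonempty }L\}.
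\]
It is the efficiency ratio of queue-length-based greedy scheduling for stationary traffic. We adapt the arguments of \cite{dimakis06,joo09} to delay weights and varying rates. No linear relation is needed, because the links of largest delay all serve packets that arrived at the same time.

\begin{proposition}\label{pro:gms}
On every single-hop network, the threshold of D-GMS equals $\sigma^*$. All delays are bounded if $\rho<\sigma^*$.
\end{proposition}

\begin{IEEEproof}
Let $0<\rho<\sigma^*$, and suppose that the ages are unbounded. Let $t_n\ge n$ be the first slot in which some packet has age $n$. The function $U_e(t)\triangleq t-W_e(t)$ is nondecreasing. Let $F_e(t)$ count the packets of link $e$ with timestamp below $t$. By FIFO, the number of packets that $e$ sends before slot $t$ differs from $F_e(U_e(t))$ by at most $\rho+b$. For $s\in[-1,0]$ and $x\in[-2,0]$, put
\[
u^n(s)\triangleq\frac{U(t_n+\lfloor ns\rfloor)-t_n}{n},\qquad
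f^n(x)\triangleq\frac{F(t_n+\lfloor nx\rfloor)-F(t_n)}{n}.
\]
By the theorems of Helly and Arzel\`a--Ascoli, along a subsequence $u^n\to u$ pointwise and $f^n\to f$ uniformly. By (\ref{eq:adm}), $f(x')-f(x)\in\rho(x'-x)\Lambda$ for $x\le x'$. The departure count of link $e$, centered and scaled like $F_e$, converges to $f_e(u_e(s))$. By the choice of $t_n$, the nondecreasing function $u_*\triangleq\min_eu_e$ takes its values in $[-2,-1]$.

Take $s\in(-1,0)$ at which $u_*$ and all $u_e$ are differentiable. Let $v\triangleq u_*'(s)$ and $L\triangleq\{e:u_e(s)=u_*(s)\}$. Then $u_e'(s)=v$ for $e\in L$. For small $\zeta>0$ and large $n$, throughout the scaled interval $[s,s+\zeta]$ the links of $L$ are nonempty and have larger HOL ages than all other links. So in each of these slots, the links of $L$ that D-GMS serves form a member of $\Matching_L$. Their scaled service vector thus tends to a point of $\zeta\,Co(\Matching_L)$.

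This limit is also the restriction to $L$ of $f(u_*(s)+v\zeta)-f(u_*(s))+o(\zeta)$, so it lies within $o(\zeta)$ of $\rho v\zeta\Lambda$. Letting $\zeta\downarrow0$ gives $\rho v\ge\sigma^*$. Hence $u_*'\ge\sigma^*/\rho>1$ almost everywhere, which contradicts the range of $u_*$.

Now let $\rho>\sigma^*$. By rational approximation, there are $\theta<\rho$, a set $L$, schedules $S_1,\dots,S_r\in\Matching_L$, and positive integers $n_i$ with sum $N$, such that $\sum_in_iS_i\in\theta N\Lambda$. After scaling up the $n_i$, we can choose an integer $T\ge r$ with $\theta N/\rho\le T<N$. In the $i$-th slot of every period of $T$ slots, for $i\le r$, inject $n_i$ packets on each link of $S_i$. This traffic is admissible with load $\rho$. D-GMS always serves the links of the oldest batch, and by maximality no other link of $L$. So the arrivals of each period take $N>T$ slots to serve.
\end{IEEEproof}

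Trees under 1-hop interference are known to have $\sigma^*=1$. Indeed, every nonempty $L$ has a link with an endpoint of degree one in $L$, and every maximal matching of $L$ covers the other endpoint. Therefore, on the network of Proposition~\ref{pro:tree}, D-GMS is stable at every load below one and D-BP is not.

\section{Stationary Traffic}\label{sec:stationary}

Our examples do not contradict the positive recurrence results of \cite{mekkittikul96,andrews04,ji13}, since their time scales grow without bound. However, they have a consequence for stationary traffic too.

\begin{corollary}\label{cor:stat}
Take any network and load $\rho<1$ for which Proposition~\ref{pro:line}, \ref{pro:k} or~\ref{pro:harm}(b) gives instability. There is a stationary arrival process, modulated by an ergodic countable-state Markov chain, whose sample paths are all $(\rho,b)$-admissible for one $b$, and for which the long-run mean delay of the delay-based policy is almost surely infinite. Under Q-BP, the backlog for this process is bounded by a constant.
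\end{corollary}

\begin{IEEEproof}
Let $b$ be the burst of the destabilizing traffic, and fix an integer $C\ge\max(b/\rho,\,k(\rho+b))$. We use independent cycles. In each, draw $L\ge1$ with $\Pr(L=\ell)$ proportional to $\ell^{-3}$, play the first $L$ slots of that traffic, and then stay silent for $CL+1$ slots. Each silence offsets one burst term in (\ref{eq:adm}), so admissibility is preserved. Each silence also empties the network, because the policy is non-idling.

The value of $L$ and the position in the cycle form an aperiodic positive recurrent chain, which we start in equilibrium. The number of packets in a cycle has finite mean. Their total delay equals the backlog summed over the cycle. In all three constructions this sum is $\Omega(L^2)$, which has infinite mean. The strong law of large numbers and Proposition~\ref{pro:qbp} complete the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

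The delay weights studied here match queue lengths in throughput when rates are constant, but not when rates vary within the capacity region. In the worst case, D-BP then keeps a fraction $1/k$ of the capacity for multihop traffic and about $1/\ln k$ for single-hop traffic. For single-hop traffic, the greedy rule keeps its local pooling guarantee.

These are worst-case statements, and we have not optimized the constants. In particular, Proposition~\ref{pro:line} needs thousands of hops before its load falls below one. The logarithmic gap on the line and the exact threshold of oldest-cell-first matching in switches remain open.

\appendices

\section{Proof of Proposition~\ref{pro:k}}\label{app:k}

Here and in Appendix~\ref{app:harm}, traffic arrives in \emph{rounds} $i=0,1,\dots$, and round $i$ starts in slot $iT$. Given $\eta>0$, put $i_0=0$ and $i_{r+1}=\lfloor(1+\eta)i_r\rfloor+1$. \emph{Window} $r$ consists of the rounds $i_r\le i<i_{r+1}$. For $P\ge1$, we have
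\begin{equation}\label{eq:window}
i_{r+1}-1-i_r=\lfloor\eta i_r\rfloor,\qquad i_{r+P}\ge(1+\eta)^{P-1}i_{r+1}.
\end{equation}

\noindent{\bf Construction:} Take $k$ disjoint paths $v=0,\dots,k-1$, each with $H\ge3$ links. All pairs of links conflict, except that for each $j\ge3$ the $j$-th links of the paths are mutually compatible. Let $T\triangleq kH-1$. In round $i$, path $v$ receives one packet in slot $iT+v$. A round is a sum of $2k+H-2$ schedules. So the traffic is admissible with load $(2k+H-2)/T$, which is below $\rho$ for large $H$.

Let $\eta\triangleq1/(3T+1)$, so that $(1-\eta)(T+1)=(1+2\eta)T$. Choose $P$ with $(1+\eta)^{P-1}\ge4$. Each path carries $P$ flows. \emph{Session} $(r,v)$ consists of the packets of window $r$ on path $v$, and it belongs to flow $r\bmod P$ of that path. If its first and last timestamps are $f$ and $l$, define its \emph{key} as $K\triangleq2l-f$. By (\ref{eq:window}),
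\[
l-f\le\eta f,\qquad K\le(1+2\eta)i_rT+v,
\]
and the keys increase strictly in the lexicographic order of $(r,v)$.

\noindent{\bf Induction:} In slot $t\ge1$, call the first session in this order that is not completely delivered the \emph{leader}. We claim the following.
\begin{enumerate}
\item In each slot $1,\dots,t-1$, exactly one packet was sent, and its timestamp was at most the key of the leader in that slot.
\item Every session after the leader that has begun to arrive has a nonempty first queue, and none of its packets has crossed its second link.
\end{enumerate}
Both claims hold for $t=1$. Assume that they hold for $t$.

Suppose that session $(r,v)$, with key $K$, is present. By 1), $t$ is at most the number of transmissions needed by the packets with timestamp at most $K$. So
\[
t\le(T+1)(K/T+1)\le4i_{r+1}T\le i_{r+P}T .
\]
Hence no flow holds two sessions in slot $t$.

Now let $(r,v)$ be the leader, with key $K$. The earlier sessions contain at least $ki_r+v$ packets, so 1) gives $t>(T+1)i_r+Hv$. Hence $(1-\eta)t>K$, that is,
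\begin{equation}\label{eq:lead}
t-K>\eta t .
\end{equation}
In particular, the leader has fully arrived. The weight of its first nonempty queue is at least $2(t-l)-(t-f)=t-K$. By 2), no two nonempty queues can be served together. So both policies send exactly one packet, from a queue of maximum weight. The age of this packet is at least that weight, so its timestamp is at most $K$. This proves 1) for $t+1$.

Consider a later session that has begun, with parameters $f'$, $l'$ and $K'$. Its second queue has weight at most $l'-f'\le\eta t$. If it is still arriving, then its first queue has weight at most $t-f'\le l'-f'\le\eta t$. If it has fully arrived and its first queue holds one packet, then that queue has weight $t-K'<t-K$. By (\ref{eq:lead}), none of these queues is served. This proves 2) for $t+1$.

Thus one packet is sent per slot, while every $T$ slots bring work for $T+1$ transmissions. The backlog grows linearly, and Lemma~\ref{lem:trivial} gives the matching bound. \hfill\IEEEQED

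\section{Proof of Proposition~\ref{pro:harm}(b)}\label{app:harm}

\noindent{\bf Construction:} Let $d_1\triangleq1$ and $d_j\triangleq j+1$ for $2\le j\le k-1$, so that $\sum_j1/d_j=h_k-\frac12$. Take an array with $R\ge k$ rows and $k-1$ columns. Cut column $j$ into $\lfloor R/d_j\rfloor$ \emph{segments} of $d_j$ cells, and discard the remaining cells. Let $N$ be the number of segments.

The links are the cells of $P$ copies of this array. Two links are compatible exactly when they lie in the same copy and share a row or a segment. Every schedule then lies in one row or in one segment, and the largest has size $k$.

Let $T\triangleq N-1$ and $\kappa\triangleq k^{-1/\alpha}$. Choose $R$ so large that $R/T\le\rho$ and $T\ge2/\kappa$. Then choose $\eta\in(0,\kappa/N)$ and $P$ such that
\[
(1-\eta N/\kappa)^\alpha>1-1/k,\qquad(1+\eta)^{P-1}\ge3/\kappa .
\]
Round $i$ of window $r$ puts one packet on every link of copy $r\bmod P$ in slot $iT$. A round is a sum of $R$ rows, so the traffic is $(\rho,R)$-admissible. Call the packets that one round puts on one segment a \emph{bundle}.

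\noindent{\bf Induction:} We claim that exactly one whole bundle is sent in each slot $t\ge1$. Assume this for the slots before $t$. Then the links of each segment have identical queues.

Suppose that a bundle with timestamp $\tau$ is present in slot $t$. A bundle sent in a slot $s\in(\tau,t)$ had weight at least $(s-\tau)^\alpha$ and at most $k$ packets. So its age was at least $\kappa(s-\tau)$. It follows that the waiting bundle and all $t-1$ bundles sent so far have timestamps at most $(1-\kappa)t+\kappa\tau$. Since $N/T\le1+\kappa/2$,
\[
t\le(1+\kappa/2)\big((1-\kappa)t+\kappa\tau+T\big)\le(1-\kappa/2)t+\tfrac32(\tau+T).
\]
If $\tau$ belongs to window $r$, this gives $t\le3i_{r+1}T/\kappa\le i_{r+P}T$. Hence each copy holds packets of only one window. By (\ref{eq:window}), their ages differ by at most $\eta t$.

The first round $i$ that has not been completely sent satisfies $iN<t$. So some packet has age at least $t-iT\ge t/N$. Suppose that the nonempty links selected in slot $t$ are $u\ge2$ links of a row, and let $w$ be their largest HOL age. Their weight is at most $uw^\alpha$ and at least $(t/N)^\alpha$, so $w\ge\kappa t/N$. One of them lies in a column $j\ge u$. Its segment has at least $u+1$ links, each with HOL age at least $w-\eta t\ge(1-\eta N/\kappa)w$. Since $u+1\le k$, the weight of this segment exceeds
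\[
(u+1)(1-1/k)\,w^\alpha\ge uw^\alpha ,
\]
which is a contradiction. So the selected nonempty links lie in one segment, and since the weight is maximum they form the whole segment. This proves the claim.

As $N>T$ bundles arrive in every $T$ slots, the backlog grows linearly.

Finally, let $\alpha=1$ and $\rho=2/(h_k-\frac12)$. We may take $R=4k$, $\eta=1/(2k^2N)$ and $P=O(\eta^{-1}\log k)$. The number of links is then polynomial in $k$, which gives a threshold of $O(1/\log n)$ with at most $n$ links. Part (a) with $k\le n$ gives the matching lower bound. \hfill\IEEEQED

\section{Proof of Proposition~\ref{pro:tree}}\label{app:tree}

Take a path with nodes $1,2,3,4$ and links $e_{12},e_{23},e_{34}$. Attach to each node $v$ a pendant link $p_v$ that leads to a new leaf. This tree is bipartite with four nodes on each side, so its links can be viewed as seven queues of a $4\times4$ switch.

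Let $N$ be a large integer. A slot is \emph{open} if its index is not divisible by $N$. To \emph{feed} a matching means to put one packet on each of its links in every open slot. Any sequence of feedings is admissible with load $\rho\triangleq1-1/N$.

A state is \emph{clean with level $B$} if the path links are empty and each pendant link holds exactly one packet from each of the last $B$ open slots. We show that, for large $N$, a clean state with level $B\ge N^2$ can be driven to one with level at least $1.05B$. This suffices. A first clean state is reached by injecting $2N^2$ packets on each pendant link, and then feeding these links until that batch has left.

Below, $\approx$, $\lesssim$ and $\gtrsim$ hide errors of $O(B/N)$, and all implied constants are absolute.

\noindent{\bf Step 1 (node 3 idles):} Count time from the clean state, and let $m\triangleq N\lfloor B/(5N)\rfloor\approx B/5$. Feed
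\[
\{e_{12},p_3,p_4\}\ \text{in }[0,m),\qquad
\{p_1,e_{23},p_4\}\ \text{in }[m,2m),\qquad
\{p_2,e_{34}\}\ \text{afterwards}.
\]
Links $p_1$ and $p_3$ each have exactly $t_1\triangleq B+\rho m\approx6m$ packets to send.

We claim that all four pendant links are served in each slot before $t_1$. As long as this holds, the HOL ages of $p_1,p_2,p_3,p_4$ are $\gtrsim4m,\,3m,\,5m,\,5m$, respectively. Each path link has HOL age $\lesssim6m$, while the ages of its two adjacent pendant links sum to $\gtrsim7m$. So a maximum weight matching contains no path link, and the claim follows by induction.

In the next $\lfloor m/2\rfloor$ slots, $p_1$ and $p_3$ are empty, so every nonempty link meets node $2$ or node $4$. As long as $\{e_{12},p_4\}$ is served, the HOL ages are as follows. At node $2$, link $e_{12}$ has age $\approx6m$, while $e_{23}$ and $p_2$ have ages $\lesssim5.5m$. At node $4$, link $p_4$ has age $\approx5m$, while $e_{34}$ has age $\lesssim4.5m$. Hence $\{e_{12},p_4\}$ is served in all these slots, and node $3$ sends nothing. Node $3$ has been fed throughout, so its links now hold $\gtrsim B+m/2\approx1.1B$ packets.

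\noindent{\bf Step 2 (flushing):} Suppose that $n\ge1$ packets are present. Call them old, and start feeding a fixed matching. We claim that all old packets leave within $O(n)$ slots.

In a slot that sends no old packet, only fed links transmit, and then every nonempty fed link transmits because the weight is maximum. There are at most $n$ other slots. So a fed link never holds more than $n+1$ new packets, and their ages are at most $2n+4$. A slot that sends no old packet therefore has weight at most $8n+16$. Once the old packets are older than this, every slot sends at least one of them. This proves the claim.

\noindent{\bf Step 3 (spreading the gain):} Apply Step 2 with the matching $\{e_{23}\}$, then with $\{e_{12},e_{34}\}$, and then with $\{p_1,p_2,p_3,p_4\}$. Each stage takes $O(B)$ slots and ends with all packets on the fed links. The number of packets at a fed node can drop only in slots that are not open, and by at most one in each. So $e_{23}$ holds $\gtrsim1.1B$ packets after the first stage. Both $e_{12}$ and $e_{34}$ do so after the second, and every pendant link does so after the third.

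From now on, the four pendant links are served in every slot. Withhold arrivals from the longer queues until all four are equal. Then feed all four until the packets present at that moment have left. This takes $O(B)$ slots and ends in a clean state with level at least $1.1B-O(B/N)$. For large $N$, this is at least $1.05B$. \hfill\IEEEQED

\end{document}
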